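\documentclass[12pt]{amsart}
\usepackage{amssymb,booktabs,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\nb}{ne}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\gtr}{\mathcal{G}^{tr}_C}
\newcommand{\etr}{e^{tr}}
\newcommand{\dtr}{d^{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PCstar}{\texttt{PCstar}}

\begin{document}

\title[The PC Algorithm on Random Max-Linear Networks]{A Phase Transition for the PC Algorithm on Random Max-Linear Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

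\begin{abstract}
The \PCstar{} algorithm learns the weighted transitive reduction of a max-linear Bayesian network from a conditional independence oracle. It is known to be polynomial when the in-degree is bounded. We determine what happens on a dense random DAG with independent weights, and find a phase transition when the largest possible weight crosses one. For weights uniform on $(0,\theta)$, the reduction has $\Theta(n^2)$ edges if $\theta<1$, asymptotically $\frac1{12}n\log^3n$ edges if $\theta=1$, and $\Theta(n)$ edges if $\theta>1$. In these three cases \PCstar{} makes $\exp(\Theta(n))$, $\exp(\Theta(\log^4 n))$ and $O(n^3)$ queries, whereas the PC algorithm with a d-separation oracle is exponential throughout. Moreover, $C^\ast$-separation orients a positive proportion of additional edges if and only if $\theta>1$.
\end{abstract}
\maketitle

\section{Introduction}

A structural equation model expresses each coordinate of a random vector through its parents in a directed acyclic graph (DAG) $\cg$ and an independent noise term. In the \emph{max-linear Bayesian networks} (MLBNs) of Gissibl and Kl\"uppelberg \cite{GK}, which describe how extreme events spread, the equations are
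\[
X_j=\max\Bigl(Z_j,\ \max_{i\to j\in\cg}c_{ij}X_i\Bigr),
\]
with positive edge weights $C=(c_{ij})$ and independent positive innovations $Z_j$. An edge has no effect on $X$ if another path between its endpoints has a larger product of weights. For generic weights, the remaining edges form the \emph{weighted transitive reduction} $\gtr$.

Constraint-based causal discovery reconstructs a graph from conditional independence (CI) statements. For MLBNs these statements are generically described by $C^\ast$-separation \cite{AKLT}, whose dependence on the weights is studied in \cite{BFHN}. Am\'endola, Hollering and Nowell \cite{AHN} adapted the PC algorithm \cite{SG} to this criterion. Their algorithm \PCstar{} recovers the skeleton and the unshielded colliders of $\gtr$ with complexity $O(n^{d+2})$, where $n$ is the number of nodes and $d$ is the maximal in-degree of $\cg$. This gives no useful bound when $\cg$ is dense. However, the oracle only sees $\gtr$, and their experiments hint that this graph can be much smaller. On ten nodes, as the average number of edges of $\cg$ grows from $9.17$ to $19.63$, that of $\gtr$ only grows from $8.66$ to $12.15$ \cite[Table 1]{AHN}.

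In this paper we ask how much of a dense random network survives in $\gtr$, and whether the loss of edges makes \PCstar{} efficient. We include each edge with a fixed probability $p\in(0,1]$ and draw the weights independently. The answer turns on whether the upper endpoint $\theta$ of the weight distribution is below, at or above one. Table~\ref{tab} gives it for uniform weights. Theorems~\ref{thm:size} and~\ref{thm:cost} cover every atom-free distribution with a power-law tail at its upper endpoint, and Theorem~\ref{thm:orient} treats orientation. In particular, \PCstar{} is polynomial on the complete DAG as soon as weights slightly larger than one can occur. The most delicate case is $\theta=1$, which includes the common simulation choice of weights uniform on $[0.1,1]$ \cite{KB}. There the leading term of the number of edges does not depend on $p$.

\begin{table}[ht]
\caption{Behavior with high probability for weights uniform on $(0,\theta)$. The last row is the proportion of edges whose direction is determined by $C^\ast$-separation but not by the d-Markov equivalence class of $\gtr$.}\label{tab}
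\begin{tabular}{lccc}
\toprule
 & $\theta<1$ & $\theta=1$ & $\theta>1$\\
\midrule
edges of $\gtr$ & $\sim\frac12p(1-\theta)n^2$ & $\sim\frac1{12}n\log^3n$ & $\sim\kappa(\theta)n$\\[2pt]
maximal in-degree of $\gtr$ & $\Theta(n)$ & $\sim\frac1{12}\log^3n$ & $O(\log n/\log\log n)$\\[2pt]
queries of \PCstar{} & $\exp(\Theta(n))$ & $\exp(\Theta(\log^4n))$ & $O(n^3)$\\[2pt]
additional orientations & $o(1)$ & $o(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is on random graphs. The unweighted transitive reduction of a dense random DAG has linear expected size \cite{Simon}. Such a DAG contains many \emph{posts}, nodes comparable to all others \cite{ABBJ,KP}. Foss, Martin and Schmidt \cite{FMS} used them to construct renewal points for heaviest paths when all log-weights are positive; see \cite{FKMR} for a survey. We take this idea from them, and the linear edge count for $\theta>1$ is close to their results. For $\theta=1$, the reduction consists of the edges which are shortest paths for the lengths $-\log c_{ij}$. On the complete \emph{undirected} graph with exponential lengths, typical distances are $(\log n)/n$ \cite{Janson} and there are $O(n\log n)$ such edges \cite{FG,McG}. We show that acyclicity changes both orders. For unweighted distances in random DAGs, see \cite{MT}. To our knowledge, the results at $\theta=1$ and all the results on queries and orientation are new.

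Section~\ref{sec:prelim} recalls $C^\ast$-separation and \PCstar{} and defines the random model. In Section~\ref{sec:paths} we find the length of shortest paths, and in Section~\ref{sec:size} the size of $\gtr$. Section~\ref{sec:cost} determines the complexity of \PCstar{}, and Section~\ref{sec:orient} counts the edges which can be oriented. We close with open questions in Section~\ref{sec:outlook}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Critical paths and $C^\ast$-separation}
We label nodes by integers so that edges point from smaller to larger labels. The \emph{span} of $i\to j$ is $j-i$, and $\an(j)$ is the set of ancestors of $j$, excluding $j$. The weight of a directed path is the product of its edge weights. A path is \emph{critical} if it has maximal weight among the directed paths with its endpoints. All our weighted DAGs are \emph{generic}: for $i\in\an(j)$ there is a unique critical path $\pi(i,j)$. The graph $\gtr$ consists of the edges which are themselves critical paths, and we say that these edges \emph{survive}. Subpaths of critical paths are critical, so every critical path lies in $\gtr$. Adjacency, parents $\pa(j)$ and neighbors $\nb(j)$ refer to $\gtr$.

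For a node $v$ and a set of nodes $K$, put
\[
R_K(v)=\{u\notin K:\ u=v,\text{ or $u\in\an(v)$ and no interior node of $\pi(u,v)$ is in $K$}\}.
\]
Two nodes $i,j\notin K$ are \emph{$C^\ast$-connected} given $K$ if
\begin{equation}\label{eq:conn}
R_K(i)\text{ meets }R_K(j),\quad\text{or}\quad R_K(\ell)\text{ meets both of them for some }\ell\in K.
\end{equation}
Otherwise $K$ \emph{separates} $i$ and $j$. This restates the definition in \cite{AKLT,AHN}. The first alternative covers the connecting paths of types (a) and (b) in \cite{AHN}, and the second covers types (c)--(e). The following facts are essentially in \cite[Section 4]{AHN}.

\begin{lemma}\label{lem:basic}
Adjacent nodes are never separated, and non-adjacent nodes $i<j$ are separated by $\pa(j)$. An unshielded triple $i-k-j$ is a collider if and only if no subset of $\nb(i)$ or of $\nb(j)$ which contains $k$ separates $i$ and $j$.
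\end{lemma}
\begin{proof}
If $i\to j$ survives, then $i\in R_K(i)\cap R_K(j)$. If $K=\pa(j)$, then $R_K(j)=\{j\}$, which misses $R_K(v)$ for all $v<j$. For a collider $i\to k\leftarrow j$ with $k\in K$, the set $R_K(k)$ contains $i$ and $j$. For a non-collider with $i<j$, we have $k\in\pa(j)$.
\end{proof}

\subsection{The \PCstar{} algorithm}
The skeleton step starts from the complete undirected graph and proceeds in rounds $\ell=0,1,2,\dots$. In round $\ell$ it visits each remaining edge $\{i,j\}$. It queries the $\ell$-sets $K\not\ni i,j$ which consist of current neighbors of $i$, or of current neighbors of $j$, and deletes the edge as soon as one of them separates $i$ and $j$. The step ends when there are no sets left to query. Colliders are then found by Lemma~\ref{lem:basic}. The remaining orientation rules take polynomial time and make no queries.

Let $Q$ be the total number of queries. As in the complexity bound of \cite{AHN}, we omit the optional cycle orientation step. The algorithm does not know the order of the nodes, and our bounds hold for every order of visiting edges and sets. We write $\etr$, $\dtr$ and $\bar d$ for the number of edges, the maximal in-degree and the maximal total degree of $\gtr$.

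\begin{lemma}\label{lem:cost}
We have $Q\geq2^{\dtr-1}$ and $Q=O(n^32^n)$. Rounds $0,\dots,\dtr$ make $O(n^{\dtr+2})$ queries, and the rest of the algorithm makes $O(n\bar d^{\,2}2^{\bar d})$.
\end{lemma}
\begin{proof}
A surviving edge $i\to j$ is never deleted, so every subset of $\pa(j)\setminus\{i\}$ is queried for it. The next two bounds count all possible queries. After round $\dtr$ the current graph is the skeleton of $\gtr$, by Lemma~\ref{lem:basic}. Each of its $O(n\bar d^{\,2})$ edges and unshielded triples then costs at most $2^{\bar d+1}$ queries.
\end{proof}

\subsection{The random model}
Fix $p\in(0,1]$, $\theta>0$ and an atom-free random variable $U$ with values in $(0,1)$. Independently for all integers $i<j$, include the edge $i\to j$ with probability $p$ and give it the weight $c_{ij}=\theta U_{ij}$, where $U_{ij}$ is a copy of $U$. The network $(\cg,C)$ is the restriction to $\{1,\dots,n\}$. It is almost surely generic. Note that $\pi(i,j)$ depends only on the edges inside the interval $[i,j]$. We write $q_m=q_m(\theta)$ for the probability that $0\to m$ is present and survives.

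The \emph{length} of $i\to j$ is $\xi_{ij}=-\log U_{ij}$ if the edge is present and $\infty$ otherwise. Lengths add along paths. We assume throughout that, for some $a,\alpha>0$,
\begin{equation}\label{eq:tail}
F(x):=\PP(\xi_{ij}\leq x)\sim ax^\alpha\qquad\text{as }x\downarrow0 .
\end{equation}
Define
\[
\beta=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}\,\Gamma(1+\alpha)},\qquad
\gamma=\frac{\beta}{2+\alpha},\qquad
x_m=\Bigl(\frac{\beta\log^{1+\alpha}m}{am}\Bigr)^{1/\alpha}.
\]

\begin{example}
If $U$ is uniform on $(0,1)$, then $F(x)=p(1-e^{-x})$. Hence $\alpha=1$, $\gamma=\frac1{12}$ and $x_m=\log^2m/(4pm)$. The values of $\alpha$ and $\gamma$ are the same whenever $U$ has a density with a positive finite limit at $1$.
\end{example}

An event holds \emph{with high probability} (whp) if its probability tends to one as $n\to\infty$. For random quantities, $\sim$ means that the ratio tends to one in probability. The letters $c$ and $L$ denote positive constants which may change between proofs.

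We use Janson's inequality in the form of Riordan and Warnke \cite[Theorem 1]{RW}. Suppose $Z$ counts how many of finitely many decreasing events $A_i$ in a product space occur. Let $\Delta$ be the sum of $\PP(A_i\cap A_j)$ over the ordered pairs for which $i=j$ or the two events are dependent. Then
\begin{equation}\label{eq:janson}
\PP(Z=0)\leq\exp\bigl(-(\EE Z)^2/(2\Delta)\bigr).
\end{equation}

\section{Shortest paths in a random DAG}\label{sec:paths}

Let $D_m$ be the least length of a path from $0$ to $m$ with at least two edges. For $\theta=1$, the edge $0\to m$ survives exactly when $\xi_{0m}<D_m$, and these two variables are independent. This section establishes the following estimate.

\begin{theorem}\label{thm:dist}
For every $\eps\in(0,1)$ there is $c>0$ such that, for all large $m$,
\[
\PP\bigl(D_m\leq(1-\eps)x_m\bigr)\leq m^{-c}
\quad\text{and}\quad
\PP\bigl(D_m>(1+\eps)x_m\bigr)\leq\exp(-c\log^{1+\alpha}m).
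\]
\end{theorem}

Put $A=a\Gamma(1+\alpha)$ and $h=(\log m)/(1+\alpha)$, so that $Amx_m^\alpha=\alpha^\alpha h^{1+\alpha}$. By \eqref{eq:tail} and dominated convergence,
\[
\varphi(\lambda):=\EE e^{-\lambda\xi_{ij}}=\int_0^\infty\lambda e^{-\lambda x}F(x)\,dx\sim A\lambda^{-\alpha}\qquad(\lambda\to\infty).
\]
Karamata's Tauberian theorem, applied to $\varphi^k$, then gives for a fixed number $k$ of independent lengths
\begin{equation}\label{eq:sum}
\PP(\xi_1+\dots+\xi_k\leq y)\sim\frac{(Ay^\alpha)^k}{\Gamma(1+\alpha k)}\qquad(y\downarrow0).
\end{equation}
We prove the first bound of the theorem in a slightly stronger form.

\begin{lemma}\label{lem:first}
For every $\eps\in(0,1)$ there is $c>0$ such that, for large $m$ and $0<j-i\leq m$, the probability that some path from $i$ to $j$ has length at most $(1-\eps)x_m$ is at most $m^{-c}$. This remains true if a number $t\in[0,m^{-1/\alpha}]$ is subtracted from every edge length.
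\end{lemma}
\begin{proof}
Take $\lambda=\alpha h/x_m$. Then $A\lambda^{-\alpha}=h/m$ and $\lambda t\leq(A/h)^{1/\alpha}\to0$. Thus $\psi:=e^{\lambda t}\varphi(\lambda)\sim h/m$, uniformly in $t$. There are at most $\binom{m-1}{k-1}$ possible paths with $k$ edges. By Markov's inequality the probability is at most
\[
e^{\lambda(1-\eps)x_m}\psi(1+\psi)^{m-1}
\leq\frac{2h}m\,e^{(1-\eps)\alpha h+h+o(h)}=e^{-\eps\alpha h+o(h)}.\qedhere
\]
\end{proof}

For the second bound we count paths whose nodes and length are spread evenly, which keeps their overlaps under control. The parameter $\zeta$ below will be $1$ in this section and $\frac12$ in Section~\ref{sec:cost}.

\begin{lemma}\label{lem:routes}
Fix $\zeta,\delta>0$. There is $L$ such that the following holds for large $m$ and any interval $B$ of $m$ nodes. For all $u$ before $B$ and $v$ after $B$ there is a deterministic family of possible paths from $u$ to $v$ with nonempty interior in $B$, called \emph{routes}. Each route comes with a decreasing event, depending only on its own edge lengths, on which it is called \emph{good}. Moreover:
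\begin{enumerate}
\item[(i)] Routes have at most $L\log m$ edges, and good routes have length at most $(1+\delta)\zeta^{1+1/\alpha}x_m$.
\item[(ii)] The number $Z_{uv}$ of good routes from $u$ to $v$ has a mean $\mu\geq m^{\zeta-1}$ which does not depend on $u$, $v$ or the position of $B$.
\item[(iii)] The expected number of pairs of good routes, one from $u$ to $v$ and one from $u'$ to $v'$, which share an edge is at most
\[
L\mu^2\bigl(\one_{u=u'}+\one_{v=v'}+m^{-1/2}\bigr)+\mu\one_{u=u',\,v=v'}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $(1+\eta)^{1+1/\alpha}<1+\delta$. By Stirling's formula,
\[
\Lambda_k:=\frac{k^k(\alpha k)^{\alpha k}}{k!\,\Gamma(1+\alpha k)}=e^{(1+\alpha+o(1))k}.
\]
Fix $k$ such that $\Lambda_k\geq4$ and $(1+\eta)\log(\Lambda_k/2)\geq(1+\alpha)k$. Define $T$, $b$ and $y$ by
\[
T=\lceil(1+\eta)\zeta h/k\rceil,\qquad b=\lfloor m/T\rfloor,\qquad Aby^\alpha=\alpha^\alpha k^{1+\alpha}.
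\]
Note that $bF(y)$ tends to a positive constant.

Take consecutive blocks $B_1,\dots,B_T$ of $b$ nodes inside $B$. A route is a path whose interior consists of exactly $k$ nodes from each block. Its \emph{stage} $t$ consists of its $k$ edges with head in $B_t$. The route is good if each of the $T$ stages has total length at most $y$, and its last edge has length at most $y$. Since $((T+1)y/x_m)^\alpha\to((1+\eta)\zeta)^{1+\alpha}$, (i) holds.

Let $\rho$ be the probability in \eqref{eq:sum} and put $\Lambda=\binom bk\rho$. Then $\Lambda\to\Lambda_k$, so eventually $\Lambda\geq\Lambda_k/2\geq2$. Therefore $\mu=\Lambda^TF(y)\geq m^\zeta F(y)\geq m^{\zeta-1}$, which is (ii).

For (iii), pairs of equal routes account for the last term. Fix a route $\pi$ from $u$ to $v$ and a nonempty proper subset $H$ of its edges. Let $\Sigma(H)$ be the expected number, given that $\pi$ is good, of good routes from $u'$ to $v'$ which share exactly the edges $H$ with $\pi$. Call the maximal subpaths of $\pi$ contained in $H$ its \emph{runs}. Let $e_t$ be the number of edges of $H$ in stage $t$, and $f_t$ the number of nodes of $B_t$ incident to $H$. Then $f_t-e_t$ is the number of runs which start in $B_t$.

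The second route has at most $\binom b{k-f_t}$ choices in $B_t$. Its $k-e_t$ new edges in stage $t$ are independent of the edges of $\pi$. We bound $\Sigma(H)/\mu$ by a product over the blocks and the last edge. For a suitable constant $L_1\geq1$, block $t$ contributes at most
\[
\begin{cases}
1&\text{if }f_t=0,\\
1/\Lambda\leq1/2&\text{if }e_t=k,\\
b^{k-f_t}F(y)^{k-e_t}\leq L_1b^{-(f_t-e_t)}&\text{otherwise.}
\end{cases}
\]
The last edge contributes $1/F(y)\leq L_1b$ if it lies in $H$, and $1$ otherwise.

A block of the third kind contains an endpoint of a run. Indeed, otherwise all $k$ nodes of $\pi$ in it would be interior to one run, forcing $e_t=k$. Also, a run $\tau$ with $|\tau|$ edges contains at least $|\tau|/k-2$ complete stages. It follows that $\Sigma(H)/\mu\leq\prod_\tau w(\tau)$, where the product is over the runs and
\[
w(\tau)=4L_1^3\,2^{-|\tau|/k}\cdot
\begin{cases}1&\text{if $\tau$ starts at $u$ or ends at $v$,}\\ 1/b&\text{otherwise.}\end{cases}
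\]
When $\Sigma(H)>0$, a run can start at $u$ only if $u=u'$, and end at $v$ only if $v=v'$. The sum $S$ of $w(\tau)$ over the proper subpaths of $\pi$ which obey these restrictions is $O(\one_{u=u'}+\one_{v=v'}+T/b)$. As $H$ is determined by its runs,
\[
\sum_H\Sigma(H)\leq\mu(e^S-1)=O(\mu S).
\]
Multiply by the probability that $\pi$ is good and sum over $\pi$. Since $T/b\leq m^{-1/2}$, this gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The first bound is contained in Lemma~\ref{lem:first}. For the second, fix a small $\delta>0$ and split $\{1,\dots,m-1\}$ into consecutive intervals $I,B,J$ with $|I|=|J|=\lfloor\delta m\rfloor$. The number of $u\in I$ with $\xi_{0u}\leq\delta x_m$ is binomial with mean $\Theta(\log^{1+\alpha}m)$. Let $s$ be half of this mean, rounded down. By Chernoff's bound, outside an event of probability $e^{-\Omega(s)}$ we can select $s$ such nodes $u$, and also $s$ nodes $v\in J$ with $\xi_{vm}\leq\delta x_m$.

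Condition on this selection, which is independent of the routes through $B$. Apply Lemma~\ref{lem:routes} to $B$ with $\zeta=1$, so that $\mu\geq1$. The number of good routes between selected nodes has mean $s^2\mu$, and (iii) gives
\[
\Delta\leq L\mu^2\bigl(2s^3+s^4|B|^{-1/2}\bigr)+s^2\mu=O(s^3\mu^2).
\]
By \eqref{eq:janson}, a good route exists with probability $1-e^{-\Omega(s)}$. In that case $D_m\leq2\delta x_m+(1+\delta)x_{|B|}$, which is at most $(1+\eps)x_m$ if $\delta$ is small and $m$ is large.
\end{proof}

\section{The size of the weighted transitive reduction}\label{sec:size}

We can now say how many edges are visible to the oracle.

\begin{theorem}\label{thm:size}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $\etr\sim\frac12\,p\,\PP(U>\theta)\,n^2$.
\item[(ii)] If $\theta=1$, then $\etr\sim\gamma n\log^{2+\alpha}n$ and $\dtr\sim\gamma\log^{2+\alpha}n$.
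\item[(iii)] If $\theta>1$, then $\etr\sim\kappa(\theta)n$ for a constant $\kappa(\theta)\in(0,\infty)$, and whp $\dtr\leq2\log n/\log\log n$.
\end{enumerate}
Furthermore, $\kappa(\theta)\sim\gamma\bigl(\alpha\log\frac1{\theta-1}\bigr)^{2+\alpha}$ as $\theta\downarrow1$.
\end{theorem}

The model is invariant under reversing the order of the nodes and all edges. Hence the statements about $\dtr$ also hold for the maximal out-degree.

\subsection{Weights below one}

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
Paths with at least two edges have weight below $\theta^2$, so every edge with $U_{ij}>\theta$ survives. The number of these edges is binomial and has the stated asymptotics. An edge with $U_{ij}<\theta(1-\eps)^2$ is beaten by any two-edge path on which both copies of $U$ exceed $1-\eps$. For span $m$ there are $m-1$ independent chances of such a path. As $U$ has no atoms, $q_m\to p\,\PP(U>\theta)$. The expected number of other surviving edges is therefore $o(n^2)$.
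\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
By Theorem~\ref{thm:dist},
\[
F((1-\eps)x_m)(1-m^{-c})\leq q_m(1)\leq F((1+\eps)x_m)+\exp(-c\log^{1+\alpha}m)
\]
for large $m$, and so
\begin{equation}\label{eq:qm}
q_m(1)\sim\beta\,\frac{\log^{1+\alpha}m}m .
\end{equation}
Put $\nu_n=\gamma\log^{2+\alpha}n$. Summation gives $\EE\etr=\sum_{m<n}(n-m)q_m\sim n\nu_n$.

To bound all in-degrees at once, we amplify the tail estimate. For $\log^2n\leq m\leq n$, set
\[
r=\lceil L\log n/\log^{1+\alpha}m\rceil,\qquad m'=\lceil m/r\rceil,\qquad z_m=(1+\eps)x_{m'}.
\]
For large $n$ we have $r\leq\log n\leq\sqrt m$, so $m'\geq\sqrt m$. The nodes strictly between $0$ and $m$ contain $r$ disjoint sets of size $m'-1$. Paths through different sets share no edge, so these sets yield $r$ independent copies of $D_{m'}$. Thus, if $L$ is large,
\[
\PP(D_m>z_m)\leq\exp\bigl(-cr(\tfrac12\log m)^{1+\alpha}\bigr)\leq n^{-4}.
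\]
With probability at least $1-n^{-2}$, every surviving edge of span $m\geq\log^2n$ therefore has length at most $z_m$. Uniformly in $m$,
\[
F(z_m)\leq(1+o(1))(1+\eps)^\alpha\beta\,\frac{\log^{1+\alpha}m+L\log n}m .
\]
For fixed $j$, the number of edges into $j$ which meet this length bound is a sum of independent indicators with mean at most $(1+o(1))(1+\eps)^\alpha\nu_n$. By Chernoff's bound, it exceeds $(1+\eps)^{1+\alpha}\nu_n$ with probability $e^{-\Omega(\nu_n)}=O(n^{-3})$. Shorter spans contribute at most $\log^2n=o(\nu_n)$ parents. Since $\eps$ is arbitrary,
\begin{equation}\label{eq:deg}
\PP\bigl(\dtr>(1+\eps)\nu_n\bigr)=O(n^{-2})\qquad\text{for every }\eps>0.
\end{equation}

Finally, let $Y=\etr/(n\nu_n)$. Then $Y\leq\dtr/\nu_n\leq n$, so \eqref{eq:deg} gives $\EE(Y-1)^+\to0$. Together with $\EE Y\to1$, this yields $\EE|Y-1|\to0$. The lower bound on $\dtr$ follows from $\dtr\geq\etr/n$.
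\end{proof}

\subsection{Weights above one}
Let $\theta>1$. Call an edge \emph{strong} if its weight exceeds $\theta^{3/4}$, and call a path strong if all its edges are. Each pair of nodes forms a strong edge independently with probability $\sigma=F(\frac14\log\theta)>0$. A strong path with at least two edges is heavier than any single edge.

\begin{lemma}\label{lem:strong}
For $\theta>1$ and $m\geq1$ we have $q_m\leq\sigma^{-1}(1-\sigma/2)^{m-1}$.
\end{lemma}
\begin{proof}
Put $z=1-\sigma$. Let $S_t$ count the nodes of $[0,t]$, including $0$, which are reached from $0$ by strong paths. Then $S_0=1$, and the chain moves from $s$ to $s+1$ with probability $1-z^s$. If $0\to m$ survives, no reached node in $[1,m-1]$ has a strong edge to $m$. Hence
\[
q_m\leq\EE z^{S_{m-1}-1}\leq\EE f(S_{m-1}),\qquad\text{where }f(s)=\frac{z^{s-1}}{1-z^s}.
\]
We have $f(s)-f(s+1)=\sigma f(s)/(1-z^{s+1})$ and $1-z^{s+1}\leq2(1-z^s)$. Thus $\EE f(S_{t+1})\leq(1-\sigma/2)\EE f(S_t)$, and $f(1)=1/\sigma$.
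\end{proof}

A node is a \emph{post} if it has a strong path from every earlier node and to every later node of $\mathbb Z$. No surviving edge jumps over a post. We use the known facts that $0$ is a post with positive probability, and that the first nonnegative post has a finite exponential moment; see \cite[Section 3.2]{FMS} and the earlier papers \cite{ABBJ,KP}. By a union bound, there is $L$ such that whp
\begin{equation}\label{eq:posts}
\text{there is a post strictly between $i$ and $j$ whenever $1\leq i<j\leq n$ and $j-i>L\log n$.}
\end{equation}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:size}]
Put $\kappa(\theta)=\sum_mq_m$. It is at least $q_1=p$, and it is finite by Lemma~\ref{lem:strong}. By the ergodic theorem, the number of surviving edges on $\mathbb Z$ with head in $[1,n]$ is asymptotic to $\kappa(\theta)n$. The expected number of these with tail outside $[1,n]$ is at most $\sum_mmq_m<\infty$. So $\etr\sim\kappa(\theta)n$.

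For the in-degree, fix $j$ and a set $P$ of $d$ earlier nodes, and condition on the presence in $\cg$ of all edges from $P$ to $j$. Suppose they all survive. Then no pair $u<v$ in $P$ with $c_{uj}<c_{vj}$ forms a strong edge, since $u\to v\to j$ would beat $u\to j$. The weights $c_{uj}$ are in uniformly random order, independently of the edges inside $P$. By the generating function for inversions of permutations, this event has probability
\[
\frac1{d!}\prod_{s=1}^d\bigl(1+(1-\sigma)+\dots+(1-\sigma)^{s-1}\bigr)\leq\frac{\sigma^{-d}}{d!}.
\]
On the event \eqref{eq:posts}, all surviving edges have span at most $L\log n$. For $d=\lceil2\log n/\log\log n\rceil$ we obtain
\[
\PP(\dtr\geq d)\leq o(1)+n\Bigl(\frac{e^2L\log n}{\sigma d^2}\Bigr)^d=o(1)+n^{-1+o(1)}.
\]

It remains to let $t=\log\theta$ tend to $0$. Put $M=t^{-\alpha}$, so that $\sigma=\Theta(1/M)$. The edge weights are $e^{t-\xi_{ij}}$. For $m_0(\eps)\leq m\leq M$, Lemma~\ref{lem:first} gives $q_m(\theta)\geq F((1-\eps)x_m)(1-m^{-c})$. Hence $\kappa(\theta)\geq(1-o(1))\gamma\log^{2+\alpha}M$. Conversely, increasing $\theta$ favors paths with more edges, so $q_m(\theta)\leq q_m(1)$. By \eqref{eq:qm}, the spans $m\leq M\log^2M$ contribute at most $(1+o(1))\gamma\log^{2+\alpha}M$. By Lemma~\ref{lem:strong}, the remaining spans contribute $O(M^2e^{-c\log^2M})=o(1)$.
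\end{proof}

\section{The complexity of \PCstar{}}\label{sec:cost}

With a d-separation or unweighted $\ast$-separation oracle for $\cg$, the PC algorithm never deletes an edge of $\cg$. The last node has about $pn$ parents in $\cg$, so the argument of Lemma~\ref{lem:cost} shows that exponentially many queries are made for every $\theta$. With the $C^\ast$-separation oracle there are three regimes.

\begin{theorem}\label{thm:cost}
With high probability, the number of queries made by \PCstar{} satisfies
\[
Q=\begin{cases}
\exp(\Theta(n))&\text{if }\theta<1,\\
\exp(\Theta(\log^{3+\alpha}n))&\text{if }\theta=1,\\
O(n^3)&\text{if }\theta>1.
\end{cases}
\]
In the last case, at most $n^{1+o(1)}$ queries condition on more than one node.
\end{theorem}

The degree bounds of Theorem~\ref{thm:size} do not suffice for this. For $\theta=1$ we must show that many false edges outlast many rounds. For $\theta>1$ we must show that almost all of them are deleted in round $1$.

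\subsection{Large separating sets at the transition}

\begin{proposition}\label{prop:hard}
Let $\theta=1$. There is $c>0$ such that whp there are a node $j$ and at least $n^{1/9}$ other nodes, none of which is separated from $j$ by a set of size at most $c\log^{2+\alpha}n$.
\end{proposition}
\begin{proof}
A \emph{critical trek} between $i$ and $j$ is a pair of paths $\pi(w,i)$, $\pi(w,j)$, called its legs. By \eqref{eq:conn}, every set separating $i$ and $j$ meets every such trek. We will find many critical treks which enter $i$ and $j$ through different parents. We work in an interval $[1,N]$ with $N=\lfloor\sqrt n\rfloor$. Let $j=N$, and let $i$ be one of the $\lceil N^{1/4}\rceil$ nodes just before $j$.

\emph{Step 1: scales and cells.} Fix a small $\delta>0$ and a small negative power of two $\eta$. Let $m$ be a power of two in $[N^{1/2},N/4]$ and put $M=(2+2\eta)m$. Split the last $M$ nodes of $[1,N]$ into consecutive intervals $I,B,B',J$ of sizes $\eta m,m,m,\eta m$. Apply Lemma~\ref{lem:routes} with $\zeta=\frac12$ to $B$ and to $B'$. By the choice of $\delta$ and $\eta$, good routes have length at most
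\[
(1+\delta)2^{-1-1/\alpha}x_m=\bigl(\tfrac12+o(1)\bigr)(1+\delta)(1+\eta)^{1/\alpha}x_M\leq\tfrac23x_M .
\]
The first half of $J$ lies before $i$. In it choose as many disjoint pairs of disjoint \emph{cells} as possible, each cell having $g=\lceil1/F(x_M/6)\rceil$ nodes. This gives $\Theta(\log^{1+\alpha}N)$ pairs. The first halves of $J$ for different $m$ are disjoint. Over all $m$ we thus have $S=\Theta(\log^{2+\alpha}N)$ pairs, and all cells are disjoint.

\emph{Step 2: many short treks.} Fix one pair of cells $(P,P')$. A \emph{candidate} consists of a node $w\in I$, a route from $w$ through $B$ to some $u\in P$, a route from $w$ through $B'$ to some $u'\in P'$, and the edges $u\to i$ and $u'\to j$. Call it good if both routes are good and $\xi_{ui},\xi_{u'j}\leq x_M/6$.

With probability at least $(1-e^{-1})^2$ there are $u$ and $u'$ satisfying the last condition. Select such a pair, independently of the routes. The number of good candidates through it is $X=\sum_{w\in I}Z_{wu}Z'_{wu'}$, where $Z$ and $Z'$ count good routes through $B$ and $B'$. These two families use disjoint edges, so $\nu:=\EE X=|I|\mu^2\geq\eta$. Lemma~\ref{lem:routes}(iii) gives
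\[
\EE[Z_{wu}Z_{w'u}]\leq(1+3L)\mu^2+\mu\one_{w=w'},
\]
and likewise for $Z'$. Hence $\EE X^2=O(\nu^2+\nu)=O(\nu^2)$. By the Paley--Zygmund inequality, there are at least $\nu/2$ good candidates with probability bounded away from zero.

\emph{Step 3: short treks are critical.} The legs of a good candidate meet only at $w$ and have length at most $\frac56x_M$. Suppose one of them is not critical. Then a shorter path has a subpath which joins two nodes of the candidate, uses none of its edges, and has length at most $\frac56x_M$. The existence of such a subpath is independent of whether the candidate is good. By Lemma~\ref{lem:first} and a union bound over pairs of nodes, it has probability $O(M^{-c}\log^2M)=o(1)$.

The expected number of good candidates is $(gF(x_M/6))^2\nu\leq4\nu$. So the expected number of good candidates which are not critical treks is $o(\nu)$, and with probability $1-o(1)$ there are fewer than $\nu/2$ of them. Together with Step 2, this gives a constant $c_1>0$, independent of $i$, $m$ and $(P,P')$, such that with probability at least $c_1$ some candidate is a critical trek. We then say that $(P,P')$ \emph{succeeds}.

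\emph{Step 4: counting.} A random variable in $[0,1]$ with mean at least $c_1$ is at least $c_1/2$ with probability at least $c_1/2$. So with probability at least $c_1/2$, at least $c_1S/2$ pairs succeed. In this case call $i$ \emph{hard}, and choose one critical trek for each successful pair. A node $v\neq i$ on a leg into $i$ determines the last edge of that leg, since the leg ends with $\pi(v,i)$. The same holds for $j$. As the cells are disjoint, each node other than $i$ and $j$ lies on at most two chosen treks. Every set separating a hard node from $j$ therefore has size at least $c_1S/4$.

By the same averaging, with probability at least $c_1/4$ there are at least $c_1N^{1/4}/4\geq n^{1/9}$ hard nodes. This event depends only on the edges inside $[1,N]$. There are $N$ disjoint translates of this interval in $[1,n]$, so whp it occurs in one of them.
\end{proof}

\subsection{Separation by a single node}
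For $\theta>1$, distant nodes are separated by any post between them. However, the algorithm only conditions on current neighbors, and it may already have deleted the edges to these posts. The next lemma shows that a usable separator always remains.

\begin{lemma}\label{lem:single}
Let $i\in\an(j)$ in a generic weighted DAG.
\begin{enumerate}
\item[(i)] A single node $w$ separates $i$ and $j$ if and only if $i\in\an(w)$, $w\in\an(j)$, and $w$ lies on $\pi(z,j)$ for every $z\in\an(w)$.
\item[(ii)] If such a node exists, the smallest one is not separated from $i$ by any set of size at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $K=\{w\}$, so that $R_K(w)=\an(w)$. If $K$ separates $i$ and $j$, then $i\notin R_K(j)$, so $w$ is interior to $\pi(i,j)$. Then $R_K(w)$ meets $R_K(i)$ and must miss $R_K(j)$, which is the last condition. Conversely, the conditions imply that $R_K(w)$ contains $R_K(i)$ and misses $R_K(j)$.

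(ii) Let $w$ be the smallest such node. The empty set does not separate $w$ from its ancestor $i$. Suppose that a node $w'$ does. Then $i\in\an(w')$ and $w'\in\an(w)$. For $z\in\an(w')$, the path $\pi(z,j)$ passes through $w$, so it begins with $\pi(z,w)$, which contains $w'$. By (i), the node $w'<w$ separates $i$ and $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For $\theta<1$, Theorem~\ref{thm:size} gives $\dtr\geq\etr/n=\Theta(n)$ whp, and Lemma~\ref{lem:cost} gives both bounds.

For $\theta=1$, the same two results give $\log Q\leq(\gamma+o(1))\log^{3+\alpha}n$. For the lower bound, take $j$ and $c$ from Proposition~\ref{prop:hard} and put $\ell=\lfloor c\log^{2+\alpha}n\rfloor$. Throughout round $\ell$, the node $j$ has at least $n^{1/9}$ current neighbors. It is not isolated in $\gtr$, for otherwise the empty set would separate it from every node. A surviving edge at $j$ is never deleted, so it costs at least
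\[
\binom{\lceil n^{1/9}\rceil-1}{\ell}=\exp\bigl(\Omega(\log^{3+\alpha}n)\bigr)
\]
queries in this round.

For $\theta>1$, rounds $0$ and $1$ make $O(n^3)$ queries. If a post $r$ lies strictly between $i$ and $j$, then $i\in\an(r)$, $r\in\an(j)$, and every critical path from $\an(r)$ to $j$ passes through $r$. By Lemma~\ref{lem:single}, some single node separates $i$ and $j$ and remains a neighbor of $i$ throughout round $1$. Hence $\{i,j\}$ is deleted in this round. By \eqref{eq:posts}, whp every node then has $O(\log n)$ current neighbors.

Put $d=\lceil2\log n/\log\log n\rceil$. By Theorem~\ref{thm:size}, whp $\dtr\leq d$ and $\bar d\leq2d$. Rounds $2,\dots,\dtr$ therefore make at most
\[
O(n\log n)\sum_{\ell\leq d}\binom{O(\log n)}{\ell}\leq O(n\log n)\,\bigl(O(\log\log n)\bigr)^d=n^{1+o(1)}
\]
queries. By Lemma~\ref{lem:cost}, the same bound holds for the rest of the algorithm.
\end{proof}

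\begin{remark}
Proposition~\ref{prop:hard} does not refer to any algorithm. Only $O(\log^{2+\alpha}n)$ of the nodes it provides are adjacent to $j$. Together with Lemma~\ref{lem:basic}, it shows that for $\theta=1$ conditioning sets of size $\Theta(\log^{2+\alpha}n)$ are whp necessary and sufficient to separate all non-adjacent pairs.
\end{remark}

\section{Orienting the edges}\label{sec:orient}

A second finding of \cite{AHN} is that $C^\ast$-separation can orient edges which d-separation cannot. We now measure this gain. Call an edge of $\gtr$ \emph{compelled} if it has the same direction in every DAG with the same skeleton and unshielded colliders. Call it \emph{identifiable} if it has the same direction in the reduction of every generic weighted DAG with the same $C^\ast$-separation statements. These other DAGs may order the nodes differently. Compelled edges are identifiable by Lemma~\ref{lem:basic}.

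\begin{theorem}\label{thm:orient}
Assume in addition that $U$ has support $[0,1]$.
\begin{enumerate}
\item[(i)] If $\theta\leq1$, then whp all but $O(n\log n)=o(\etr)$ edges of $\gtr$ lie in an unshielded collider, and so are compelled.
\item[(ii)] If $\theta>1$, then whp $\Theta(n)$ edges are identifiable but not compelled, and $\Theta(n)$ edges are not identifiable.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $i\to j$ lies in no unshielded collider, then $i$ is adjacent to all other parents of $j$. For fixed $j$, such nodes $i$ form a clique. It thus suffices to show that whp all cliques of $\gtr$ have size $O(\log n)$. A triangle on $u<v<w$ requires all three edges to be present with $c_{uw}>c_{uv}c_{vw}$. This has a fixed probability $\eta<1$, because $U$ takes arbitrarily small values. Any $3k$ nodes contain $k^2$ edge-disjoint triples: identify them with three copies of $\mathbb Z/k$ and take the triples $(x,y,x+y)$. So a clique of size $3k$ exists with probability at most $n^{3k}\eta^{k^2}$. This tends to zero for $k=\lceil L\log n\rceil$ with $L$ large.

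(ii) Consider four consecutive nodes $r,u,v,k$. Require that every node before $r$ has a strong path to $r$, and that $k$ has a strong path to every later node. Require also that the six edges among these nodes are present, with $\log_\theta$ of their weights within $0.01$ of the entries in one of the following rows.
\[
\begin{array}{c|cccccc}
 & r\to u& r\to v& u\to v& u\to k& v\to k& r\to k\\ \hline
\text{type I}&0.3&0.3&-1&0.4&0.3&0\\
\text{type II}&0.3&0.3&-1&0.4&0.3&0.9
\end{array}
\]
The three requirements are independent. Each has positive probability, the first two because a node is a post with positive probability. By the ergodic theorem, whp each type occurs $\Theta(n)$ times in $[1,n]$. As $\etr=O(n)$, it suffices to examine the edge $u\to v$ in each type.

Every critical path starting at $r$ or ending at $k$ has weight above $\theta^{1/4}$. Combining it with a strong path shows that no surviving edge jumps over $r$ or $k$. The first five edges in the table survive. We have $\pi(r,k)=(r,u,k)$ in type I and $\pi(r,k)=(r,k)$ in type II. Since $\pa(u)=\{r\}$ and $\pa(v)=\{r,u\}$, reversing $u\to v$ preserves acyclicity and the unshielded colliders. So this edge is not compelled.

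In type I, the node $u$ separates $r$ and $k$ by Lemma~\ref{lem:single}(i). Suppose that the reduction of a network with the same statements contains $v\to u$. It has the same skeleton as $\gtr$. In this network put $K=\{u\}$, so that $R_K(u)=\an(u)$. Let $z\in\{r,k\}$, which is adjacent to $v$. If $z\to v$, then $z\in R_K(z)\cap R_K(u)$. If $v\to z$, then $v\in R_K(z)\cap R_K(u)$. By \eqref{eq:conn}, $r$ and $k$ are connected given $u$, a contradiction. Thus $u\to v$ is identifiable.

In type II, reverse $u\to v$ in $\gtr$ and keep all weights. In either direction, this edge is a critical path which is contained in no other, and all other critical paths are the same. The only sets $R_K(\cdot)$ that can change are $R_K(u)$ and $R_K(v)$, which may gain $v$ and lose $u$, respectively. We check that \eqref{eq:conn} is unaffected.

First let $r\notin K$. For $w\geq k$, the paths $\pi(r,w)$, $\pi(u,w)$ and $\pi(v,w)$ have the same interior. Hence, in both networks, every set $R_K(w)$ which contains $u$ or $v$ also contains $r$. The same pairs of sets therefore meet.

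Now let $r\in K$ and put $P=\{u,v\}\setminus K$. Then $R_K(u),R_K(v)\subseteq P$, and every other $R_K(w)$ contains $P$ or misses it. If $|P|=2$, then $R_K(u)$ and $R_K(v)$ meet in both networks, so again the same pairs meet. If $|P|\leq1$, a set that changes is some $R_K(\ell)$ with $\ell\in K$ and has at most one element. If it meets $R_K(i)$ and $R_K(j)$, these already meet each other. The two networks thus have the same statements, and $u\to v$ is not identifiable.
\end{proof}

\section{Outlook}\label{sec:outlook}

The reduction has little effect when the average degree is bounded. For $p=\lambda/n$, the expected number of edges of $\cg$ with a competing path is at most $np\sum_{m\leq n}p(1+p)^{m-1}\leq\lambda e^\lambda$, whatever the weights. It would be interesting to describe the densities between this regime and ours, as well as the window in which $\theta$ tends to one with $n$. Our results are asymptotic and are not meant to predict the values in \cite[Table 1]{AHN}. They do show that benchmarks for MLBNs should report the scale of the weights along with the density of the graph.

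Two algorithmic questions remain. We have determined $\log Q$ at $\theta=1$ only up to a constant factor, and we do not know whether the upper constant $\gamma$ is attained. Also, our lower bounds on the number of queries concern \PCstar{}. Under d-separation there is an algorithm whose cost is governed by the largest undirected clique of the essential graph instead of the in-degree \cite{FZU}. In view of Theorem~\ref{thm:orient}(i), one may ask whether a similar method, using large conditioning sets, learns a random MLBN with polynomially many queries when $\theta\leq1$.

\end{document}
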